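# Mechanism-Diverse Generators Are Dense: Sharp Limits on Stable Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu et al. (2026) identify the latent factors of a conditional generator from unpaired distributions, assuming shared response directions, diverse response profiles and an injective tangent-space map. We determine how far this guarantee survives approximation, for finitely many conditions. With $d$ factors and $n>d$ observed coordinates, generators satisfying all of their hypotheses are dense among continuous conditional generators if and only if $n\ge 2d+1$. In that range, a smooth target is approximated on a cube to accuracy $\varepsilon$ with second derivatives of size $O(1/\varepsilon)$, while the Jacobian, diversity and tangent-separation margins stay fixed. Under Gaussian observation noise, no test of the hypotheses then has power above its level. We also prove a robust identification theorem for a smooth, nondegenerate true generator. Consider a candidate with shared directions, a well-conditioned Jacobian and second derivatives at most $K\ge1$, lying within $\varepsilon$ of the true supports. It aligns the conditions when $\varepsilon K\to0$ and separates the factors when $\varepsilon K^2\to0$. Explicit examples show that both thresholds are sharp in the worst case.

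## 1 Introduction

How much does *mechanism diversity* say about a model that only approximately fits the data? Fu et al. [1] study generators $x=g_u(z)$ in which a condition $u$ rescales the response to each factor but leaves its direction unchanged. Under further geometric hypotheses, equality of the conditional laws determines $z$ up to permutation and componentwise maps. A trained model never achieves equality, so one would like an approximate version.

The hypotheses look restrictive enough to provide one. Shared directions form an overdetermined system of differential equations, and they exclude most generators. We show that in sufficient ambient dimension they exclude nothing once an arbitrarily small error is allowed. We make three contributions. ***(i) Density.*** For $n\ge2d+1$, every continuous conditional generator is a locally uniform limit of generators satisfying all hypotheses of [1] exactly. The dimension bound is optimal, as is the growth of second derivatives for smooth targets that violate shared directions (Theorem 1, Proposition 1). ***(ii) Stability.*** For smooth, nondegenerate true generators and well-conditioned candidates, we locate two sharp worst-case thresholds: one for matching latent states across conditions, and a stricter one for separating factors (Theorems 2 and 3). ***(iii) Architecture.*** The approximants come from a recurrent architecture whose response directions are shared by construction (Proposition 2).

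## 2 Background and Related Work

**Identifiability through mechanism diversity.** Let $u\in\{0,\dots,m\}$ with $m\ge1$, and let $g_u:\mathcal Z\to\mathbb R^n$, where $\mathcal Z$ is a product of $d$ open intervals and $n>d$.

**Definition 1 (Admissible generator).** *The family $g$ is* admissible *if:*

1. *each $g_u$ is a proper $C^2$ embedding;*
2. *directions are shared: $\partial_i g_u=a_i(z,u)\,\partial_i g_0$ with $a_i\ne0$;*
3. *the profiles $(a_i(z,u))_u$, $1\le i\le d$, are pairwise distinct on a dense set;*
4. *the map $\Gamma(z)=\operatorname{col}Dg_0(z)$ is injective.*

Since $a_i(z,0)=1$, item 3 is the rank condition of [1, Assumption 2]. By [1, Theorem 1], two admissible generators with positive $C^1$ priors and equal conditional laws differ by one permutation and one componentwise diffeomorphism, common to all $u$. That theorem has no quantitative part.

**Robustness of identifiability.** Unrestricted nonlinear models are not identifiable [2, 3]. The closest work to ours is by Buchholz and Schölkopf [4]. They observe that an identifiable class that is dense must be brittle, citing polynomial and piecewise linear decoders [5], and they prove robustness for local isometries. The step from density to instability is theirs. We show that the admissible class is dense even though, like the local isometries, it is defined by pointwise constraints on the Jacobian.

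Nielsen et al. [6] give close distributions with dissimilar representations in softmax models. Wu [7] proves a modulus of stability for another identifiable class, under fixed margins and a fixed complexity budget. Our thresholds describe what happens as the budget grows. Our statement about tests has the form of Shah and Peters' theorem for conditional independence [8].

**Geometric ingredients.** Shared directions are the classical Combescure relation between conjugate nets. Such nets are determined by functions of two variables [9], and matrix potentials with rank-one partial derivatives are a standard way to describe and transform them [10]. We know of no earlier density theorem for them. Our construction combines the oscillations of convex integration [11, 12] with functional tensor trains [13, 14]. Tangent injectivity comes from a many-variable version of the skew loops on asymmetric cylinders of Ghomi and Solomon [15]. Self-intersections are removed by Whitney's general-position argument [16].

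## 3 When Is a Factored Model Stable?

Section 3.1 determines when the admissible class is dense. Section 3.2 gives the stability thresholds, and Section 3.3 treats noisy samples. Throughout, $Q=[0,1]^d$, smooth means $C^\infty$, and

$$\|g\|_Q=\max_u\sup_Q|g_u|,\qquad \kappa(g)=\max_u\sup_Q|D^2g_u|.$$

We call $\kappa(g)$ the *curvature* and write $\Pi(z)$ for the orthogonal projector onto $\Gamma(z)$.

### 3.1 Capacity of the Admissible Class

A counterexample would mean little if it barely satisfied the hypotheses, so we track their margins.

**Definition 2 (Conditioning).** *An admissible $g$ is $L$-conditioned if, for all $z,z'\in Q$, all $u$ and all $i\ne j$, the singular values of $Dg_u(z)$ lie in $[1/L,L]$ and*

$$\max_v|a_i(z,v)-a_j(z,v)|\ge 1/L,\qquad \|\Pi(z)-\Pi(z')\|\ge|z-z'|/L .$$

**Theorem 1 (Approximation by admissible generators).** *Let $n\ge2d+1$, and let $f_0,\dots,f_m:\mathbb R^d\to\mathbb R^n$ be arbitrary smooth maps. There is $L=L(f)$ such that, for every $\lambda\ge L$, some admissible, $L$-conditioned $g$ on $\mathbb R^d$ satisfies*

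$$\|g-f\|_Q\le L/\lambda,\qquad \kappa(g)\le L\lambda .$$

*Consequently, admissible generators are dense among continuous generators for locally uniform convergence.*

**Proposition 1 (Optimality of the dimension and the rate).**

*(a) If $d<n\le2d$, some smooth $f$ is not a uniform limit on $Q$ of admissible generators.*

*(b) Suppose $f$ is smooth and $\partial_if_0,\partial_if_u$ are linearly independent at some point of $Q$, for some $i,u$. There is $c>0$ such that every $C^2$ generator $g$ with shared directions satisfies $\|g-f\|_Q\ge c/(1+\kappa(g))$.*

**Scope of the assumptions.** The maps $f_u$ need not be related to one another, or even injective. The obstruction in (a) applies to every class of embeddings. Thus items 2–4 of Definition 1 do not raise the dimension needed for density.

**Proof sketch.** Take one factor and $u\in\{0,1\}$, and put

$$g_u'(t)=(1+u\eta\cos\lambda t)\Big(f_0'+\tfrac2\eta(f_1'-f_0')\cos\lambda t\Big).$$

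The direction is exactly independent of $u$, yet the average over the oscillation is $f_u'$. With several factors, correcting one partial derivative in this way generally disturbs the others. We avoid this by writing $f$ as a product of operator-valued functions of one variable and correcting each term separately. A further oscillation of mean zero then separates the tangent spaces. Appendix A.1 contains the proof.

### 3.2 Identifiability under Approximate Fit

Call an admissible $g$ on $\mathbb R^d$ *regular* if it is smooth, $\Gamma$ is an immersion, and its profiles are distinct at every point. Fix a regular $g$ and a compact box $Q'$. A candidate $\hat g$ *fits to accuracy $\varepsilon>0$* if every point of $\hat g_u(Q)$ lies within $\varepsilon$ of $g_u(Q')$, for every $u$.

For small $\varepsilon$, let $r_u(z)$ be the latent coordinate of the point of $g_u(\mathbb R^d)$ nearest to $\hat g_u(z)$. Exact identification says that all $r_u$ equal one componentwise map, up to permutation.

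**Theorem 2 (Stable identification).** *Fix a regular $g$, a box $Q'$ and $L\ge1$. There are $c,C>0$ with the following property. Let $\hat g$ be $C^2$ on $Q$, with shared directions, Jacobian singular values in $[1/L,L]$, and $\kappa(\hat g)\le K$, where $K\ge1$. Suppose it fits to accuracy $\varepsilon$.*

*(a) If $\varepsilon K\le c$, then $|r_u-r_0|\le C(\varepsilon K+\varepsilon^{2/3}K^{1/3})$ on $Q$, for all $u$.*

*(b) If $\varepsilon K^2\le c$, there are a permutation $\pi$ and strictly monotone functions $h_i$ such that*

$$|r_{u,i}(z)-h_i(z_{\pi(i)})|\le C(\varepsilon K^2)^{1/3}\qquad\text{for all }z\in Q,\ u,\ i.$$

**Theorem 3 (Both thresholds are sharp).** *In each case below there are $L$, $Q'$ and, for all large $\lambda$, admissible $L$-conditioned candidates with curvature at most $L\lambda$.*

*(a) Let $n\ge2d+1$, let $g$ be any regular generator, and let $\phi_u:\mathbb R^d\to\mathbb R^d$ be any smooth maps. The candidates fit to accuracy $L/\lambda$, and $r_u\to\phi_u$ uniformly on $Q$.*

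*(b) For every $d\ge2$, $n\ge d+1$ and $m\ge1$, there is a regular $g$ whose candidates fit to accuracy $L/\lambda^2$, while every $r_u$ converges on $Q$ to one linear map that mixes the first two factors. For suitable smooth positive priors, the conditional laws are also within $O(\lambda^{-2})$ in bounded-Lipschitz distance.*

In (a), $\varepsilon K$ is bounded and the latent correspondence is arbitrary, separately in each condition. In (b), $\varepsilon K^2$ is bounded, and the conditions are correctly aligned while the factors are wrong.

**Proof sketch.** For Theorem 2, shared directions express the mismatch of tangent spaces through first derivatives of the fitting error. Integration by parts bounds this mismatch, and interpolation transfers the bound to $Dr_u-Dr_0$. An approximate form of the gain identity of [1] finishes the argument. Theorem 3(a) follows from Theorem 1. For (b), we ripple a family of paraboloids with amplitude $\lambda^{-2}$, which changes the average direction of their factor curves. See Appendices A.3 and A.4.

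### 3.3 Noisy Samples

Let $x=g_u(z)+\xi$, with independent noise $\xi\sim\mathcal N(0,\varsigma^2\mathrm{Id})$ and known $\varsigma>0$. Gaussian convolution is injective, so admissible models remain identifiable. Fix a positive $C^1$ prior $p$ on $\mathbb R^d$ and any finite number of independent samples per condition.

**Corollary 1 (Limits of testing and estimation).** *Let $n\ge2d+1$.*

*(a) A test that rejects with probability at most $\alpha$ under every admissible generator does so under every continuous generator.*

*(b) Let $g$ be admissible, and let $\phi_u$ be homeomorphisms preserving $p$. There are admissible generators $g^k$ with the following property. For any estimator $\hat z$ computed from the samples and a fresh observation $x$ in condition $u$, the law of $(\hat z,\phi_u(z))$ under $g^k$ converges in total variation to the law of $(\hat z,z)$ under $g$.*

For a standard Gaussian prior, the $\phi_u$ can be arbitrary rotations. An estimator that recovers the factors of $g$ then recovers rotated factors of another, equally identifiable model.

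## 4 Generators with Built-In Shared Directions

Let $V_0=\mathbb R^{m+1}$, $V_1,\dots,V_{d-1}$ and $V_d=\mathbb R^n$ be Hilbert spaces, each with an orthonormal basis written $\mathbf b_1,\mathbf b_2,\dots$. The parameters are $C^1$ curves $v_i(t)\in V_i$, $w_i(t)\in V_{i-1}$ and $s_i(t)\in\mathbb R^n$, bounded operators $M_i(0):V_{i-1}\to V_i$, and numbers $\bar a_{iu}$. Write $vw^*$ for the operator $y\mapsto\langle w,y\rangle v$, and set

$$M_i(t)=M_i(0)+\int_0^t v_iw_i^*,\qquad T_i(t)=\int_0^t s_iw_i^* .$$

The condition sets the initial state, and the factors are read one at a time:

$$X_{0u}=\mathbf b_{u+1},\qquad X_{iu}=M_i(z_i)X_{i-1,u}+\bar a_{iu}\int_0^{z_i}v_i,\tag{1}$$

$$g_u(z)=X_{du}+\sum_{i=1}^d\Big(T_i(z_i)X_{i-1,u}+\bar a_{iu}\int_0^{z_i}s_i\Big).\tag{2}$$

**Proposition 2 (Exact sharing).** *The generator (2) is $C^2$ and satisfies $\partial_ig_u=\alpha_{iu}\,e_i$, where*

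$$\alpha_{iu}=\bar a_{iu}+\langle w_i,X_{i-1,u}\rangle,\qquad e_i=s_i+R_iv_i,$$

$$R_i=M_d\cdots M_{i+1}+\sum_{j>i}T_jM_{j-1}\cdots M_{i+1}.$$

*Each curve or operator with index $j$ is evaluated at $z_j$, and empty products are identities.*

*Proof.* The state $X_{ju}$ depends only on $z_1,\dots,z_j$. By (1), $\partial_iX_{iu}=\alpha_{iu}v_i$, so $\partial_iX_{ju}=\alpha_{iu}M_j\cdots M_{i+1}v_i$ for $j\ge i$. The $i$th summand of (2) has $z_i$-derivative $\alpha_{iu}s_i$. Adding the terms gives the formula, whose right side is $C^1$. ∎

The vector $e_i$ does not depend on $u$. Directions are therefore shared whenever the $\alpha_{iu}$ do not vanish, with gains $a_i=\alpha_{iu}/\alpha_{i0}$.

## 5 Conclusion

When $n\ge2d+1$, the hypotheses of [1] give exact identifiability within a class that approximates every continuous generator. Fixed margins in those hypotheses do not make identification stable. For regular true generators and well-conditioned candidates, a curvature bound $K$ does: accuracy $o(K^{-1})$ aligns the conditions, and accuracy $o(K^{-2})$ separates the factors. Neither requirement can be relaxed in general.

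**Limitations and future work.** Our quantitative bounds hold on a cube, with constants depending on the target. Definition 2 does not include a global bi-Lipschitz bound. The $K^{-2}$ threshold is shown to be sharp for a constructed family, and particular generators may be more stable. We do not claim that the error exponents in Theorem 2 are optimal. Which embeddings can be approximated when $n\le2d$ remains open.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $\mathcal I=(-1,2)$, $\Omega=\mathcal I^d$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. We construct $g$ on $\Omega$. To obtain a generator on $\mathbb R^d$, compose it with a smooth componentwise diffeomorphism $\mathbb R^d\to\Omega$ that is the identity near $Q$. This preserves all the claimed properties.

Fix smooth cutoffs $\chi_0,\chi:\mathcal I\to[0,1]$ of compact support, with $\chi_0=1$ on $[0,1]$ and $\chi=1$ on $\operatorname{supp}\chi_0$. Take $V_1=\dots=V_{d-1}=\ell^2$.

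**Lemma 1 (Factorization).** *There are operators $P_i(t):V_{i-1}\to V_i$, vanishing for $t\notin\operatorname{supp}\chi_0$, such that*

$$\sum_k k^3\|P_i(\cdot)\mathbf b_k\|_{C^2}<\infty,\qquad f_u(z)=P_d(z_d)\cdots P_1(z_1)\mathbf b_{u+1}\quad\text{on }Q.$$

*Proof.* Modify $f$ outside $Q$ so that it is smooth and $2\pi$-periodic in each variable. Enumerate $1,\cos t,\sin t,\cos2t,\dots$ as $\psi_1,\psi_2,\dots$, so that $\|\psi_j\|_{C^2}\le Cj^2$. Let $[j,k]=(j+k)^2+j$, an injective pairing of positive integers. For $i<d$, put

$$P_i(t)\mathbf b_k=\chi_0(t)\sum_j(jk)^{-5}\psi_j(t)\,\mathbf b_{[j,k]}.$$

Its $C^2$ norm is $O(k^{-5})$, as required. On $Q$,

$$P_{d-1}\cdots P_1\mathbf b_{u+1}=\sum_{\mathbf j}\gamma_{u\mathbf j}\,\psi_{j_1}(z_1)\cdots\psi_{j_{d-1}}(z_{d-1})\,\mathbf b_{k(u,\mathbf j)} .$$

Here $k(u,\mathbf j)$ is injective, $\gamma_{u\mathbf j}>0$, and both $k(u,\mathbf j)$ and $1/\gamma_{u\mathbf j}$ grow at most polynomially in $|\mathbf j|$.

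Let $f_{u\mathbf j}(z_d)$ be the Fourier coefficients of $f_u$ in the first $d-1$ variables. Set $P_d\mathbf b_{k(u,\mathbf j)}=\chi_0f_{u\mathbf j}/\gamma_{u\mathbf j}$, and let $P_d$ vanish on the other basis vectors. The norms $\|f_{u\mathbf j}\|_{C^2}$ decay faster than every power of $|\mathbf j|$, which gives the summability for $P_d$. ∎

For $\lambda\ge1$, define a metric on $\Omega$ and an associated norm by

$$\varrho(z,z')=\sum_i\big(|z_i-z_i'|+|e^{\mathrm i\lambda z_i}-e^{\mathrm i\lambda z_i'}|\big),\qquad \|F\|_\varrho=\sup|F|+\operatorname{Lip}_\varrho F .$$

The norm is submultiplicative. We regard a function of one variable as a function of one coordinate of $z$.

**Lemma 2 (Averaging).** *Let $F(t,\theta)$ be a $C^1$ map from $\bar{\mathcal I}\times\mathbb T$ to a Banach space. Then $\|F(t,\lambda t)\|_\varrho\le C\|F\|_{C^1}$. If $F$ has mean zero in $\theta$ for every $t$, then*

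$$\Big\|\int_0^tF(\tau,\lambda\tau)\,d\tau\Big\|_\varrho\le C\|F\|_{C^1}/\lambda .$$

*Proof.* The first bound is the mean value inequality. For the second, $\tilde F(t,\theta)=\int_0^\theta F(t,\theta')\,d\theta'$ is periodic and $C^1$. The integral equals

$$\lambda^{-1}\Big(\tilde F(t,\lambda t)-\int_0^t\partial_1\tilde F(\tau,\lambda\tau)\,d\tau\Big),$$

and both terms in parentheses have norm at most $C\|F\|_{C^1}$. ∎

The next lemma is where $n\ge2d+1$ first enters. In $\mathbb R^n$, set

$$\hat\sigma_i(t,\theta)=\cos\theta\,\mathbf b_{2i-1}+\sin\theta\,\mathbf b_{2i}+(t+2+10\cos3\theta)\,\mathbf b_{2d+1},\qquad \sigma_i=\Big(1-\frac{t+2}5\cos3\theta\Big)\hat\sigma_i .$$

The scalar factor is at least $1/5$ on $\bar{\mathcal I}\times\mathbb T$. Each $\sigma_i$ is a trigonometric polynomial of degree six in $\theta$. Its mean is zero: in the last coordinate the mean is $(t+2)-\frac{t+2}5\cdot\frac{10}2$. Let $\Sigma(z,\theta)$ be the matrix with columns $\sigma_i(z_i,\theta_i)$.

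**Lemma 3 (Separated tangent spaces).** *There is $\delta>0$, independent of $\lambda$, with the following property. If $\|\Delta\|_\varrho\le\delta$, the matrix $\Sigma(z,\lambda z)+\Delta(z)$ has singular values in $[\delta,1/\delta]$, and the projectors onto its column spaces satisfy $\|\Pi(z)-\Pi(z')\|\ge\delta\varrho(z,z')$.*

*Proof.* The first $2d$ rows show that $\Sigma$ has rank $d$. They also show that projection to $\mathbb R^{2d}$ is injective on $\operatorname{col}\Sigma$, with image the direct sum of the lines spanned by $(\cos\theta_i,\sin\theta_i)$.

Hence, if $(z,\theta)$ and $(z',\theta')$ give the same column space, then $\hat\sigma_i(z_i',\theta_i')=\pm\hat\sigma_i(z_i,\theta_i)$ for each $i$. The plus sign gives equal parameters. The minus sign gives $\theta_i'=\theta_i+\pi$, and then coordinate $2d+1$ gives $z_i+z_i'+4=0$, which is impossible. So $(z,\theta)\mapsto\operatorname{col}\Sigma$ is injective on $\bar\Omega\times\mathbb T^d$.

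If its derivative vanishes along $(\dot z,\dot\theta)$, each $\dot{\hat\sigma}_i$ lies in $\operatorname{col}\Sigma$. The first $2d$ coordinates force $\dot\theta_i=0$ and $\dot{\hat\sigma}_i=0$, and therefore $\dot z_i=0$. The map is thus an injective immersion of a compact set, and its inverse is Lipschitz. This proves the claim for $\Delta=0$.

The projector $\mathsf P(E)=E(E^\top E)^{-1}E^\top$ is smooth near the compact set of values of $\Sigma$. For small $\Delta$, the difference

$$\mathsf P(\Sigma+\Delta)-\mathsf P(\Sigma)=\int_0^1D\mathsf P(\Sigma+\tau\Delta)[\Delta]\,d\tau$$

has $\varrho$-norm at most $C\|\Delta\|_\varrho$. Decreasing $\delta$ completes the proof. ∎

**Choice of parameters.** We choose $\eta>0$ first, then $B\ge1$, and finally take $\lambda\ge B$ large. Define

$$w_i=\eta\chi(t)\sum_kk^{-2}\cos((k+6)\theta)\,\mathbf b_k,\qquad v_i=\frac2\eta\sum_kk^2\cos((k+6)\theta)\,P_i'(t)\mathbf b_k .$$

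Both are $C^1$ in $(t,\theta)$, the second by Lemma 1, and $|w_i|\le2\eta$. By orthogonality of the trigonometric system, their means in $\theta$ satisfy

$$\overline{v_i}=0,\qquad \overline{v_iw_i^*}=P_i',\qquad \overline{\sigma_iw_i^*}=0.\tag{3}$$

Let $\zeta\ge0$ be smooth on $\mathcal I$, vanish on $\operatorname{supp}\chi$, and equal $1/\operatorname{dist}(t,\partial\mathcal I)$ near the endpoints. Then $1/(1+\zeta)$ is Lipschitz. In (1)–(2), use $v_i(t,\lambda t)$ and $w_i(t,\lambda t)$, together with

$$M_i(0)=P_i(0),\qquad \bar a_{i0}=1,\qquad \bar a_{iu}=i\ \ (u\ge1),\qquad s_i=B(1+\zeta(t))\,\sigma_i(t,\lambda t)+W_i .$$

The matrix $W=(W_1,\dots,W_d)\in\mathbb R^{n\times d}$ has norm at most $1/\lambda$ and is chosen later. Since $\zeta w_i=0$, Lemma 2 and (3) give

$$\|M_i-P_i\|_\varrho+\Big\|\int_0^tv_i\Big\|_\varrho\le C/\lambda,\qquad \|T_i\|_\varrho\le CB/\lambda.\tag{4}$$

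Here $C$ depends on $f$ and $\eta$, but not on $B$, $\lambda$ or $W$. Induction in (1) yields

$$\|X_{iu}-P_i\cdots P_1\mathbf b_{u+1}\|_\varrho\le C/\lambda.\tag{5}$$

**Gains.** Let $A=1+\max_{0\le i\le d,\,u}\sup_\Omega|P_i\cdots P_1\mathbf b_{u+1}|$, and fix $\eta=1/(32dA)$. For large $\lambda$, (5) gives $|X_{iu}|\le A$, so $|\alpha_{iu}-\bar a_{iu}|\le1/(16d)$ on $\Omega$. All $\alpha_{iu}$ are positive, and Proposition 2 gives shared directions. Moreover $|a_i(z,1)-i|<1/4$, so the profiles are separated by at least $1/2$ everywhere.

**Tangent spaces.** By (4) and $\lambda\ge B$, the norm $\|R_iv_i\|_\varrho$ is bounded independently of $B$, $\lambda$ and $W$. Because $\zeta v_i=0$,

$$\frac{e_i}{B(1+\zeta(z_i))}=\sigma_i(z_i,\lambda z_i)+\frac1B\Big(R_iv_i+\frac{W_i}{1+\zeta(z_i)}\Big).\tag{6}$$

Fix $B$ so large that Lemma 3 applies to the last term. Then each $g_u$ is an immersion, and $\|\Pi(z)-\Pi(z')\|\ge\delta|z-z'|$ on all of $\Omega$. On $Q$ we have $\zeta=0$, so the singular values of $Dg_u$ are bounded above and below independently of $\lambda$.

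**Properness.** Up to a bounded term,

$$g_u=B\sum_i\bar a_{iu}\int_0^{z_i}\zeta(\tau)\sigma_i(\tau,\lambda\tau)\,d\tau .$$

Only the $i$th summand contributes to coordinates $2i-1$ and $2i$. In those coordinates, $\sigma_i(\tau,\lambda\tau)$ has a nonzero limit at each endpoint of $\mathcal I$, while $\int\zeta$ diverges there. Thus $|g_u(z)|\to\infty$ as $z\to\partial\Omega$.

**Injectivity.** Write $g_u=g_u^0+Wy_u$, where $g_u^0$ corresponds to $W=0$ and

$$y_{u,i}(z)=\int_0^{z_i}\alpha_{iu}(z_1,\dots,z_{i-1},\tau)\,d\tau .$$

The map $y_u$ does not depend on $W$. It is triangular with strictly increasing diagonal terms, and hence injective. For $z\ne z'$, the affine map $W\mapsto g_u(z)-g_u(z')$ is therefore onto $\mathbb R^n$.

It follows that the triples $(z,z',W)$ with $z\ne z'$ and $g_u(z)=g_u(z')$ form a $C^1$ manifold of dimension $nd+2d-n<nd$. Its projection to the space of matrices $W$ is null. Choose $|W|\le1/\lambda$ outside these finitely many null sets. Each $g_u$ is then a proper injective immersion, and so an embedding.

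**Accuracy and curvature.** On $Q$, (5) gives $X_{du}=f_u+O(1/\lambda)$. The sum in (2) is $O(B/\lambda)$ there, by (4), Lemma 2 and $\overline{\sigma_i}=0$. By (5) and (6), $\partial_ig_u=\alpha_{iu}e_i$ has bounded $\varrho$-Lipschitz constant on $Q$. Since $\varrho(z,z')\le C\lambda|z-z'|$, we get $\kappa(g)\le C\lambda$. Taking $L$ large proves the quantitative statement.

For density, approximate a continuous generator on a large cube by a smooth one, and rescale that cube to $Q$. ∎

### A.2 Proof of Proposition 1

(a) Take distinct interior points $z^1,z^2$ of $Q$. Choose a smooth $f$ with

$$f_0(z^1+y)=(y,0),\qquad f_0(z^2+(y',0))=(0,-y')$$

for $y\in\mathbb R^d$ and $y'\in\mathbb R^{n-d}$ of norm at most $\delta$. Here $\delta$ is small enough that the two domains are disjoint subsets of $Q$.

Suppose $\|g-f\|_Q\le\delta/2$. Then $(y,y')\mapsto g_0(z^1+y)-g_0(z^2+(y',0))$ is within $\delta$ of the identity on the closed $\delta$-ball of $\mathbb R^n$. By Brouwer's theorem it has a zero, so $g_0$ is not injective.

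(b) By continuity, the point $z$ can be taken in the interior of $Q$. The pair $(\partial_if_0(z),\partial_if_u(z))$ has some distance $\delta>0$ from the linearly dependent pairs. The corresponding pair for $g$ is dependent. Taylor's formula gives, for all $0<\ell\le\ell_0(z)$,

$$\delta\le C\big(\|g-f\|_Q/\ell+(1+\kappa(g))\,\ell\big).$$

Take $\ell$ to be a sufficiently small constant divided by $1+\kappa(g)$. ∎

### A.3 Proof of Theorem 2

Constants depend only on $g$, $Q'$ and $L$, and we take $c\le1$. Taylor's formula along coordinate segments gives, for $F\in C^2(Q)$ and $0<\ell\le1/2$,

$$\sup|DF|\le C\big(\ell^{-1}\sup|F|+\ell\sup|D^2F|\big).\tag{7}$$

Since $g_u$ is a proper smooth embedding, its nearest-point map is smooth on a fixed compact neighborhood of $g_u(Q')$. For small $c$, the maps $r_u$ therefore take values in a fixed compact box $Q''$ and satisfy $|Dr_u|\le C$ and $|D^2r_u|\le CK$.

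Put $\nu_u=\hat g_u-g_u\circ r_u$. Then $|\nu_u|\le\varepsilon$ and $|D^2\nu_u|\le CK$, so (7) gives $|D\nu_u|\le C\sqrt{\varepsilon K}$. For small $c$, the matrix $E_u=Dg_u(r_u)Dr_u=D\hat g_u-D\nu_u$ has least singular value at least $1/(2L)$. In particular, $Dr_u$ has a bounded inverse.

Let $\mathsf A_u$ and $\hat{\mathsf A}_u$ be the diagonal gain matrices of $g$ and $\hat g$. Shared directions for $\hat g$ read

$$E_u+D\nu_u=(E_0+D\nu_0)\hat{\mathsf A}_u.\tag{8}$$

**(a)** Let $E_u^+$ be the pseudoinverse, so that $E_uE_u^+=\Pi(r_u)$. Put $\Pi^\perp=\mathrm{Id}-\Pi(r_0)$. Multiplying (8) by $\Pi^\perp$ on the left and $E_u^+$ on the right gives

$$Y:=\Pi^\perp\Pi(r_u)=\Pi^\perp(D\nu_0\hat{\mathsf A}_u-D\nu_u)E_u^+ .\tag{9}$$

The first expression shows that $|D^2Y|\le CK$. The matrices $\Pi^\perp$, $E_u^+$ and $\hat{\mathsf A}_u=(D\hat g_0)^+D\hat g_u$ are bounded, with derivatives bounded by $CK$.

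Fix a smooth signed kernel $\varphi$, compactly supported in $(0,1)^d$, with $\int\varphi=1$ and $\int y\,\varphi(y)\,dy=0$. For $z\in Q$ and $\ell\le1/2$, choose a diagonal sign matrix $S$ with $z+\ell SQ\subset Q$. Put

$$\bar Y=\int\varphi(y)\,Y(z+\ell Sy)\,dy .$$

Taylor's formula gives $|Y(z)-\bar Y|\le CK\ell^2$. Integrating the last expression in (9) by parts gives $|\bar Y|\le C\varepsilon(\ell^{-1}+K)$. With $\ell=\frac12(\varepsilon/K)^{1/3}$,

$$|Y(z)|\le C(\varepsilon K+\varepsilon^{2/3}K^{1/3}).$$

For subspaces of equal dimension, $\|Y\|=\|\Pi(r_u)-\Pi(r_0)\|$. The injective immersion $\Gamma$ has a Lipschitz inverse on $\Gamma(Q'')$, which proves (a).

**(b)** Put $\gamma=(\varepsilon K^2)^{1/3}$. Part (a) gives $|r_u-r_0|\le C\gamma^2/K$. Applying (7) with $\ell=\gamma/(2K)$ gives $|Dr_u-Dr_0|\le C\gamma$. Also $|D\nu_u|\le C\gamma$.

Insert these bounds in (8), use $Dg_u=Dg_0\mathsf A_u$, and cancel $Dg_0(r_0)$ by a bounded left inverse. With $J=Dr_0$, the result is

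$$\big(a_i(r_0(z),u)-\hat a_j(z,u)\big)J_{ij}(z)=O(\gamma)\qquad\text{for all }i,j,u.\tag{10}$$

Since $J^{-1}$ is bounded, each column $j$ has an entry with $|J_{ij}|\ge c_1$, for a fixed $c_1>0$. By (10), the profile of $\hat a_j$ is within $O(\gamma)$ of that of $a_i$. The true profiles are uniformly separated on $Q''$. For small $c$, (10) therefore makes all other entries of column $j$ of size $O(\gamma)$.

The large entries occupy distinct rows, again because $J^{-1}$ is bounded. By continuity, their positions are constant on the connected set $Q$. So for one permutation $\pi$, we have $|\partial_{\pi(i)}r_{0,i}|\ge c_1$ and $|\partial_jr_{0,i}|\le C\gamma$ for $j\ne\pi(i)$. The functions $h_i(t)=r_{0,i}(t\,\mathbf b_{\pi(i)})$ are strictly monotone, and together with (a) they give the stated bound. ∎

### A.4 Proof of Theorem 3

**(a)** Apply Theorem 1 to $f_u=g_u\circ\phi_u$, with $Q'$ containing every $\phi_u(Q)$. Continuity of the nearest-point map gives $r_u\to\phi_u$.

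**(b)** *The generators.* Write $y=(s,t,y_3,\dots,y_d)$. Let $b_0=\frac12$ and $c_{i0}=1$. For $u\ge1$, let $b_u=-\frac12$ and $c_{iu}=i+4$. Define

$$\Phi_u(y)=\tfrac12(s^2+t^2)+b_ust+\tfrac12\sum_{i\ge3}c_{iu}y_i^2,\qquad \hat\Phi_u=\Phi_u-\frac{\cos\lambda s}{2\lambda^2}.$$

The $(s,t)$ block of $D^2\hat\Phi_u$ is $\begin{pmatrix}q&b_u\\b_u&1\end{pmatrix}$, where $q(s)=1+\frac12\cos\lambda s$. All these potentials are strongly convex, uniformly in $\lambda$.

For such a potential, put

$$G[\Phi](y)=\big(\nabla\Phi(y),\ y\cdot\nabla\Phi(y)-\Phi(y)\big),$$

padded with zeros to lie in $\mathbb R^n$. This is a proper embedding onto the graph of the Legendre transform $\Phi^*$. Its Jacobian is $\binom{\mathrm{Id}}{y^\top}D^2\Phi$, so its tangent space determines $y$, with a Lipschitz inverse on bounded sets.

Let $\tau(s)=\int_0^s\sqrt q$, and introduce the coordinates

$$Z(y)=(s+t,\ s-t,\ y_3,\dots),\qquad \hat Z(y)=(\tau(s)+t,\ \tau(s)-t,\ y_3,\dots).$$

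Both are bi-Lipschitz, uniformly in $\lambda$. Set $g_u=G[\Phi_u]\circ Z^{-1}$ and $\hat g_u=G[\hat\Phi_u]\circ\hat Z^{-1}$.

*Admissibility.* The first two columns of $D(\hat Z^{-1})$ are $\frac12(q^{-1/2},\pm1,0,\dots)^\top$, and

$$\begin{pmatrix}q&b_u\\b_u&1\end{pmatrix}\binom{q^{-1/2}}{\pm1}=(\sqrt q\pm b_u)\binom{1}{\pm q^{-1/2}}.$$

Thus $\hat g$ has shared directions. For $u\ge1$, its gains are

$$\hat a_1=\frac{\sqrt q-1/2}{\sqrt q+1/2}\in\Big[\frac16,\frac12\Big],\qquad \hat a_2=\frac1{\hat a_1}\in[2,6],\qquad \hat a_i=i+4\quad(i\ge3).$$

Hence $\hat g$ is admissible and $L$-conditioned for a fixed $L$. Differentiating its Jacobian gives curvature $O(\lambda)$. The same calculation with $q\equiv1$ shows that $g$ is regular.

*Fit and mixing.* The Legendre transform preserves uniform distance, so $|\hat\Phi_u^*-\Phi_u^*|\le\lambda^{-2}/2$. Define

$$S_u(y)=(D^2\Phi_u)^{-1}\nabla\hat\Phi_u(y)=y+\frac{2\sin\lambda s}{3\lambda}\,(1,-b_u,0,\dots).$$

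The points $G[\hat\Phi_u](y)$ and $G[\Phi_u](S_uy)$ have the same first $d$ coordinates. Therefore

$$|G[\hat\Phi_u](y)-G[\Phi_u](S_uy)|\le\lambda^{-2}/2\qquad\text{for all }y.\tag{11}$$

This gives the claimed fit for a fixed box $Q'$, and $r_u=Z\circ\hat Z^{-1}+O(1/\lambda)$ on $Q$.

By periodicity, $\tau(s)=\omega s+O(1/\lambda)$, where $\omega$ is the mean of $\sqrt{1+\frac12\cos\theta}$. Strict concavity gives $0<\omega<1$. On the first two factors, $r_u$ thus converges to the linear map

$$\frac12\begin{pmatrix}\omega^{-1}+1&\omega^{-1}-1\\ \omega^{-1}-1&\omega^{-1}+1\end{pmatrix},$$

all of whose entries are nonzero. On the remaining factors it converges to the identity.

*Conditional laws.* Let $y$ have the standard Gaussian density $p$. Each $S_u$ is a diffeomorphism. Take the priors to be the laws of $Z(y)$ and $\hat Z(S_0^{-1}y)$, which have smooth positive densities. By (11), it suffices to compare $G[\Phi_u](y)$ with $G[\Phi_u](S_uS_0^{-1}y)$.

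These agree for $u=0$. For $u\ge1$, the map $S_uS_0^{-1}$ is the shear $t\mapsto t+\lambda^{-1}\beta(\lambda s)$, where $\beta$ is defined by

$$\beta\big(\theta+\tfrac23\sin\theta\big)=\tfrac23\sin\theta .$$

The function $\beta$ is odd and periodic, so it has a bounded primitive. The sheared density equals $p-\lambda^{-1}\beta(\lambda s)\,\partial_tp$ up to $O(\lambda^{-2})$ in $L^1$.

Let $F$ be bounded by one and $1$-Lipschitz. Then $F\circ G[\Phi_u]$ has gradient at most $C(1+|y|)$ almost everywhere. One integration by parts in $s$ gives

$$\lambda^{-1}\int (F\circ G[\Phi_u])\,\beta(\lambda s)\,\partial_tp\;dy=O(\lambda^{-2}),$$

uniformly in $F$. This is the claimed bound on the laws. ∎

### A.5 Proof of Corollary 1

Given a continuous generator $f$, Theorem 1 provides admissible $g^k\to f$ locally uniformly. The total variation distance between the laws of $(z,g_u^k(z)+\xi)$ and $(z,f_u(z)+\xi)$ is at most

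$$\mathbb E\min\{1,\ |g_u^k(z)-f_u(z)|/\varsigma\},$$

which tends to zero by dominated convergence. The same convergence holds for any finite collection of independent samples. This proves (a).

For (b), take $f_u=g_u\circ\phi_u$. Since $\phi_u$ preserves $p$, the pair $(\phi_u(z),x)$ under $f$ has the same law as $(z,x)$ under $g$. The training samples also have the same law under $f$ and $g$. Applying an estimator cannot increase total variation, and the claim follows. ∎
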